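\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite}

\newcommand{\cF}{{\mathcal F}}
\newcommand{\ST}{{\mathcal T}}
\newcommand{\TS}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\bB}{{\mathbb B}}
\newcommand{\bC}{{\mathbb C}}
\newcommand{\bD}{{\mathbb D}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{MyDef}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{re}{Remark}[section]

\title{Sophisticated Stopping without Time Consistency:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a stopping problem with an arbitrary set of dates, a right continuous
filtration and an arbitrary flow of objectives, Jin and Yang showed that the
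largest approachable time is also the smallest delimiting time. We give a
short proof of this theorem with no additional assumption. The original
argument first proves, by the Bourbaki--Witt method, that the delimiting
times are totally ordered. We bypass that step and obtain the solution as the
limit of a single decreasing sequence, each term of which nearly minimises
$\E[\arctan\rho]$ among the delimiting times $\rho$ below the previous term.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} Optimal stopping. Time inconsistency.
Fixed point. Exhaustion

\noindent Mathematics Subject Classification 60G40, 91B06

\section{Introduction}

In a dynamic stopping problem, an agent at date $t$ ranks the stopping times
$\tau\ge t$ by an objective $J(\tau;t)$. The rankings at different dates may
disagree. A plan which is best today can then be abandoned tomorrow, and one
has to decide what a solution should mean before looking for one.

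The question goes back to Strotz \cite{strotz} and Pollak \cite{pollak}. With
finitely many dates it can be answered by backward induction, as in O'Donoghue
and Rabin \cite{or}. For Markovian problems in continuous time, Huang and
Nguyen-Huu \cite{hn} and Christensen and Lindensj\"o \cite{cl} developed
notions of equilibrium, together with iterations for finding them.

Jin and Yang \cite{jy} gave a definition which needs no such structure. To a
horizon $\rho$ they attach the first date $F(\rho)$ at which stopping at once
beats every way of continuing within that horizon. The fixed points of $F$ are
called \emph{approachable}. The horizons generated from the terminal time by
applying $F$ and taking infima of totally ordered families are called
\emph{delimiting}. Their main result \cite[Theorem 3.3]{jy} says that, for a
right continuous filtration, the largest approachable time and the smallest
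delimiting time exist and coincide. The common value is their
\emph{sophisticated time}.

The difficulty is to find a delimiting time which $F$ does not move. Plain
iteration of $F$ may converge to a time which is not fixed
\cite[Example 4.1]{jy}, and the definition does not say that the infimum of
all delimiting times is delimiting. Jin and Yang therefore prove that the
delimiting times are totally ordered, using the extreme point method of
Bourbaki \cite{bourbaki} and Witt \cite{witt} as presented by Lang
\cite{lang}.

In this paper we show that the total order is not needed. The number
$\E[\arctan\rho]$ detects every strict decrease of a stopping time. If we
shorten the horizon repeatedly, and each time lower this number almost as far
as possible, then the limit cannot be shortened any further, so $F$ fixes it.
This selection rule is not new. It is the exhaustion method of measure theory,
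in the form behind the ordering principle of Br\'ezis and Browder \cite{bb};
for the passage from extremal elements to fixed points see also Br{\o}ndsted
\cite{brondsted}. Our contribution is to apply it to delimiting times. We
write the argument out in full, and use no result of \cite{jy} and no fixed
point theorem or maximal principle.

The rest of the paper is arranged as follows.

Section \ref{sec2} describes the problem and the mapping $F$.

Section \ref{sec3} proves the theorem from two short lemmas.

Section \ref{sec4} compares the proof with the earlier ones, and recovers the
total order as a separate fact. Section \ref{sec5} concludes.

\section{Problem Formulation}\label{sec2}

Let $\TS\subset[0,\infty)$ be a set of dates containing $0$, and put
$T=\sup\TS\le\infty$. Let $(\Omega,\cF,\PP)$ carry a filtration
$\{\cF_t\}_{t\in\TS}$ which is right continuous; this is no restriction at a
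date isolated from the right. Stopping times take values in the closure of
$\TS$ in $[0,\infty]$, so that $T$ is a stopping time, as are the supremum and
the infimum of a sequence of stopping times. We identify stopping times which
agree almost surely, order them by almost sure inequality, and write
$\ST(\rho)$ for the set of stopping times $\tau\ge\rho$.

Recall that a nonempty family of $[0,\infty]$-valued random variables has an
essential supremum and an essential infimum, that is, a least upper bound and
a greatest lower bound in the almost sure order, and that these are the
supremum and the infimum of a countable subfamily \cite[Lemma 1.3]{ps}. For a
family of stopping times they are therefore stopping times.

The objective at date $t$ assigns an $\cF_t$-measurable random variable
$J(\tau;t)$ to each $\tau\in\ST(t)$. Nothing else is assumed about $J$. Fix a
version of each stopping time and of each $J(\tau;t)$. For $\rho\in\ST(0)$,
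the formula in \cite[Definition 3.1]{jy} is
\begin{equation}\label{G}
G(\rho)=\rho\wedge\inf\bigl\{t\in\TS:\ t<\rho,\ J(t;t)>J(\tau;t)
\text{ whenever } t<\tau\le\rho\bigr\},
\end{equation}
evaluated at each outcome $\omega$, with $\inf\emptyset=\infty$. The
constraints on the alternative $\tau\in\ST(t)$ can be read at $\omega$ or
almost surely, and in the second case one may wish to write
$\tau\le\rho\vee t$. Everything below holds for each of these readings.

\begin{MyDef}\label{defF}
For $\rho\in\ST(0)$, let
$F(\rho)=\esssup\{\sigma\in\ST(0):\sigma\le G(\rho)\text{ a.s.}\}$.
\end{MyDef}

The family on the right contains $0$, so $F$ maps $\ST(0)$ into itself.

\begin{re}
If $G(\rho)$ is a stopping time, as it is taken to be in \cite{jy}, then
$F(\rho)=G(\rho)$. So $F$ is the mapping of Jin and Yang, written in a way
which does not rely on their measurability statement
\cite[Lemma 3.1]{jy}.\footnote{With arbitrary versions of $J$, $G(\rho)$ need
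not be measurable. Take $\Omega=\TS=[0,1]$ with Lebesgue measure, $\cF_t=\cF$,
and a non-measurable $V\subset(0,1)$. Represent constant times by constants,
and the zero objective by $J(t;t)=\mathbf 1_{V\cap\{t\}}$ and $J(\tau;t)=0$
for $\tau\neq t$. Then $\{G(1)<1\}=V$.}
\end{re}

\begin{prop}[Properties of $F$]\label{mono}
We have $F(\rho)\le\rho$, and $\rho\le\rho'$ implies $F(\rho)\le F(\rho')$.
\end{prop}

\begin{proof}
It suffices to check both properties for $G$, and the first is visible in
\eqref{G}. Let $\rho\le\rho'$, and work at an outcome where this inequality
holds. Take $t$ in the set in \eqref{G} for $\rho'$. Either $t\ge\rho$, or $t$
also lies in the set for $\rho$, because an alternative allowed by $\rho$ is
allowed by $\rho'$. In both cases $t\ge G(\rho)$. Since also
$\rho'\ge G(\rho)$, we get $G(\rho')\ge G(\rho)$.
\end{proof}

\section{The Sophisticated Solution in a General Time Setting}\label{sec3}

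\subsection{Approachable and Delimiting Times}

The next two definitions are those of \cite{jy}.

\begin{MyDef}[Approachable Time]
The approachable times are the fixed points of $F$.
\end{MyDef}

\begin{MyDef}[Admissible Set and Delimiting Time]\label{adm}
A set $\bB\subset\ST(0)$ is admissible if it contains
\begin{itemize}
\item[(i)] the terminal time $T$;
\item[(ii)] the image under $F$ of each of its elements;
\item[(iii)] the essential infimum of each of its nonempty totally ordered
subsets.
\end{itemize}
A stopping time is delimiting if it lies in every admissible set. We write
$\bD$ for the set of delimiting times.
\end{MyDef}

The set $\ST(0)$ is admissible, and (i)--(iii) pass to intersections, so $\bD$
is admissible. The time $0$ is approachable. The forward and the backward
candidates for a solution are
\[
\tau_*=\esssup\{\tau\in\ST(0):F(\tau)=\tau\},\qquad \rho^*=\essinf\bD .
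\]

Our first lemma is the usual induction for monotone mappings. Jin and Yang
apply the same argument to $\tau_*$ at the end of their proof.

\begin{lemma}\label{below}
If $\tau$ is approachable and $\rho$ is delimiting, then $\tau\le\rho$.
\end{lemma}

\begin{proof}
The set $\ST(\tau)$ contains $T$ and is closed under essential infima. It is
closed under $F$, since $\sigma\ge\tau$ gives $F(\sigma)\ge F(\tau)=\tau$. So
it is admissible, and it contains $\rho$.
\end{proof}

\subsection{Sophisticated Time}

It remains to see that the two classes of stopping times meet.

\begin{lemma}\label{meet}
Some delimiting time is approachable.
\end{lemma}

\begin{proof}
Put $m(\rho)=\E[\arctan\rho]\in[0,\pi/2]$, where $\arctan\infty=\pi/2$. Start
from $\rho_0=T$. Given $\rho_{n-1}\in\bD$, the set
\[
\bD_n=\{\rho\in\bD:\rho\le\rho_{n-1}\}
\]
is nonempty, and we choose $\rho_n\in\bD_n$ with
$m(\rho_n)\le\inf_{\bD_n}m+1/n$.

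The sequence decreases, so its limit $\hat\rho$ lies in $\bD$ by (iii), and
$F(\hat\rho)$ lies in $\bD$ by (ii). As
$F(\hat\rho)\le\hat\rho\le\rho_{n-1}$, the time $F(\hat\rho)$ belongs to every
$\bD_n$. Hence
\[
m(\hat\rho)\le m(\rho_n)\le m(F(\hat\rho))+\frac1n\qquad\text{for all }n\ge1 .
\]
The nonnegative random variable $\arctan\hat\rho-\arctan F(\hat\rho)$ thus has
mean zero, and so $F(\hat\rho)=\hat\rho$.
\end{proof}

\begin{theorem}[Jin and Yang]\label{main}
In the setting of Section \ref{sec2}, $\tau_*=\rho^*$. This stopping time is
the largest approachable time, the smallest delimiting time, and the only time
which is both approachable and delimiting.
\end{theorem}

\begin{proof}
Let $\hat\rho$ be any time which is both approachable and delimiting; there is
one by Lemma \ref{meet}. Lemma \ref{below} gives $\tau\le\hat\rho\le\rho$ for
every approachable $\tau$ and every delimiting $\rho$. So $\hat\rho$ is the
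largest element of the first class and the smallest element of the second,
and $\tau_*=\hat\rho=\rho^*$.
\end{proof}

\begin{re}
The limit $\rho^{(\infty)}$ of the backward iteration $T,F(T),F(F(T)),\dots$
is delimiting by (i)--(iii). It is therefore the sophisticated time exactly
when it is approachable, which recovers \cite[Theorem 3.4]{jy}. The sequence
in Lemma \ref{meet} needs no such condition, and no continuity of $F$, because
$F(\hat\rho)$ was a candidate at every step.
\end{re}

\begin{re}
Formula \eqref{G} resolves ties in favour of waiting. To resolve them in
favour of stopping, replace $J(t;t)>J(\tau;t)$ by $J(t;t)\ge J(\tau;t)$.
Proposition \ref{mono} and Theorem \ref{main} hold with the same proofs.
\end{re}

\section{Comparison with Earlier Proofs}\label{sec4}

The proof in \cite{jy} treats the two candidates separately. For $\tau_*$, it
shows that approachability survives finite maxima and increasing limits. For
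$\rho^*$, it introduces extreme points, proves that each of them splits $\bD$,
proves that every delimiting time is extreme, and deduces that $\bD$ is
totally ordered. A last induction compares the two candidates. We keep only
this last induction, as Lemma \ref{below}. Lemma \ref{meet} replaces both the
forward and the backward construction.

As a statement about ordered sets, Theorem \ref{main} belongs to a line of
results going back to Kuratowski \cite{kuratowski}; see the survey by Blanqui
\cite{blanqui}. That theory offers three other routes. One can iterate $F$
along the ordinals, as in Cousot and Cousot \cite{cc}, which takes transfinite
recursion and an argument that the recursion stops. One can obtain Lemma
\ref{meet} from Zorn's lemma, but this only moves the work elsewhere: in
\cite{lang}, Zorn's lemma is itself derived from the extreme point argument.
Finally, one can follow Pataraia's proof, presented in \cite{amm}. It works in
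a space of monotone mappings, and needs closure under infima of directed sets,
which would first have to be deduced from (iii). For stopping times, the real
valued function $m$ lets one ordinary sequence do the job.

The total order of $\bD$ played no part above, but it is a result of
\cite{jy} with an interest of its own. For completeness we include a proof. It
is the classical double induction, in which the monotonicity of $F$ makes
extreme points unnecessary.

\begin{prop}
The set $\bD$ is totally ordered.
\end{prop}

\begin{proof}
For $\sigma\in\bD$ let
$\bC(\sigma)=\{\rho\in\bD:\rho\le\sigma\text{ or }\rho\ge\sigma\}$. This set
satisfies (i). It also satisfies (iii): the essential infimum of a totally
ordered subset lies in $\bD$, is at most $\sigma$ if some member is, and is at
least $\sigma$ otherwise. Hence $\bC=\bigcap_{\sigma\in\bD}\bC(\sigma)$
satisfies (i) and (iii).

Let $\sigma\in\bC$. Every $\rho\in\bD$ is comparable with $\sigma$, so
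$F(\rho)\in\bC(F(\sigma))$ by monotonicity. Thus $\bC(F(\sigma))$ satisfies
(ii) as well, and must equal $\bD$. This says that $F(\sigma)\in\bC$. So $\bC$
is admissible, and $\bC=\bD$.
\end{proof}

\section{Concluding Remark}\label{sec5}

The sophisticated time exists and is unique for two reasons. Since $F$ is
monotone, the approachable times lie below the delimiting times. Since $F$
never lengthens a horizon, exhaustion produces a time in both classes. The
objectives enter only through these two properties, so the proof applies to
every mapping of $\ST(0)$ into itself which has them. Like the original proof,
it gives no method of computation, because each step optimises over a subset
of $\bD$. The convergence of the plain backward iteration to the solution,
studied in \cite{jy} for non-exponential discounting, is a separate question
which we have not treated.

\begin{thebibliography}{99}

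\bibitem{amm} Ad\'amek, J., Milius, S., Moss, L.S.: Initial algebras without
iteration. In: CALCO 2021, LIPIcs (2021). arXiv:2104.09837

\bibitem{blanqui} Blanqui, F.: A point on fixpoints in posets.
arXiv:1502.06021 (2015)

\bibitem{bourbaki} Bourbaki, N.: Sur le th\'eor\`eme de Zorn. Arch. Math.
\textbf{2}, 434--437 (1949)

\bibitem{bb} Br\'ezis, H., Browder, F.E.: A general principle on ordered sets
in nonlinear functional analysis. Adv. Math. \textbf{21}, 355--364 (1976)

\bibitem{brondsted} Br{\o}ndsted, A.: Fixed points and partial orders. Proc.
Amer. Math. Soc. \textbf{60}, 365--366 (1976)

\bibitem{cl} Christensen, S., Lindensj\"o, K.: On finding equilibrium stopping
times for time-inconsistent Markovian problems. SIAM J. Control Optim.
\textbf{56}, 4228--4255 (2018)

\bibitem{cc} Cousot, P., Cousot, R.: Constructive versions of Tarski's fixed
point theorems. Pacific J. Math. \textbf{82}, 43--57 (1979)

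\bibitem{hn} Huang, Y.-J., Nguyen-Huu, A.: Time-consistent stopping under
decreasing impatience. Finance Stoch. \textbf{22}, 69--95 (2018)

\bibitem{jy} Jin, H., Yang, Y.: General optimal stopping without time
consistency. arXiv:2601.23187 (2026)

\bibitem{kuratowski} Kuratowski, C.: Une m\'ethode d'\'elimination des nombres
transfinis des raisonnements math\'ematiques. Fund. Math. \textbf{3}, 76--108
(1922)

\bibitem{lang} Lang, S.: Algebra, revised 3rd edn., Appendix 2. Springer, New
York (2002)

\bibitem{or} O'Donoghue, T., Rabin, M.: Doing it now or later. Amer. Econ.
Rev. \textbf{89}, 103--124 (1999)

\bibitem{ps} Peskir, G., Shiryaev, A.: Optimal Stopping and Free-Boundary
Problems. Birkh\"auser, Basel (2006)

\bibitem{pollak} Pollak, R.A.: Consistent planning. Rev. Econ. Stud.
\textbf{35}, 201--208 (1968)

\bibitem{strotz} Strotz, R.H.: Myopia and inconsistency in dynamic utility
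maximization. Rev. Econ. Stud. \textbf{23}, 165--180 (1955)

\bibitem{witt} Witt, E.: Beweisstudien zum Satz von M. Zorn. Math. Nachr.
\textbf{4}, 434--438 (1950/51)

\end{thebibliography}

\end{document}
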